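# Leasing Networks with Capacities: Nearly Tight Bounds for Polynomial-Time Online Algorithms under Randomized ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

In a capacitated leasing problem, each lease has both a duration and a capacity. De Lima, San Felice and Lee asked whether these two issues can be handled independently. We address the question for a single resource and for networks.

For a single resource, we give a randomized $O(\lg K)$-competitive algorithm for the 2D parking permit problem with an arbitrary list of $K$ permit types. This is asymptotically optimal. It yields a polynomial-time $O(\lg K\lg|V|)$-competitive algorithm for leasing rent-or-buy and leasing buy-at-bulk on a metric $V$, where the previous bound was $O(K\lg|V|)$.

For networks, we show that efficient algorithms cannot avoid a product of logarithms. Assume the randomized Exponential Time Hypothesis (ETH), and let many pairs be requested on the same day. Then, for a constant $\eta>0$ and $K\le |V|^{\eta/\lg\lg|V|}$, every polynomial-time randomized online algorithm for either problem has ratio $\Omega(\lg K\lg|V|/\lg\lg|V|)$. The proof also shows that offline leasing rent-or-buy with one lease type has no $o(\lg|V|/\lg\lg|V|)$-approximation, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\lg\lg n)})$.

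*Keywords:* parking permit, network leasing, buy-at-bulk, competitive analysis, hardness of approximation

## 1. Introduction

Marta runs the data network of a chain of clinics. Every morning she learns which clinics must exchange images, and she leases enough bandwidth to carry them. Her provider offers $K$ contracts: some are long and narrow, others short and wide. Bandwidth that serves two clinics today may serve two others tomorrow, so the choice of routes and the choice of contracts affect each other. If there is only one link, she faces the following problem.

**Problem 1 (2D Parking Permit [23] (2DPP)).** A permit of type $k\in[K]$ lasts $\delta_k$ days, has capacity $\phi_k$ and costs $\gamma_k$. Given a demand $r_t$ for each day $t$, buy a cheapest multiset of permits such that those valid on day $t$ have total capacity at least $r_t$.

With unit capacities and demands in $\{0,1\}$, this is Meyerson's **parking permit problem** (PP) [27]. De Lima, San Felice and Lee [15] studied the group, hierarchical and orthogonal cases of 2DPP, as well as the following network problems.

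**Problem 2 (Leasing Buy-at-Bulk (LeBaBND)).** We are given a metric $(V,d)$ and lease types as in Problem 1. A lease of type $k$ on an edge $e$ costs $\gamma_kd_e$. On day $t$ we receive a set $D_t$ of pairs of vertices, each with a demand. Each pair must be routed on a path, so that the load of every edge is at most the capacity leased on it for that day. We minimize the cost of the leases.

**Problem 3 (Leasing Rent-or-Buy [15] (LeRoB)).** This is Problem 2 with unit demands, where each of $K$ types comes in two versions. A *single* lease has capacity 1 and price $\gamma_k$. A *group* lease has unlimited capacity and price $M\gamma_k$, where $M$ is part of the input.

In [15], LeRoB has a set of pairs per day, while LeBaBND is stated with one pair per day. We allow sets in both. Our upper bound covers either convention, and our lower bound needs sets.

An online algorithm sees one day at a time. It is $\alpha$-*competitive* if its expected cost on every fixed input is at most $\alpha\cdot\mathrm{opt}$. It runs in *polynomial time* if its running time is polynomial in the size of the metric, the price list and the input seen so far. In asymptotic bounds, $\lg K$ stands for $\lg(2K)$.

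The question that drives [15] is whether time and capacity are independent issues. As a test, its authors ask for a randomized $O(\lg K)$-competitive algorithm for 2DPP. For the network problems they leave a gap between $O(K\lg|V|)$ and a lower bound that is only a sum of two logarithms.

*Related Work.* Meyerson [27] proved that PP has randomized ratio $\Theta(\lg K)$, and Coester and Turoczy [13] determined this ratio up to an additive constant. For 2DPP, the ratio $O(K)$ follows from the covering algorithm of Koufogiannakis and Young [26]; see [15, 23].

Without capacities, tree embeddings give ratio $O(\lg K\lg|V|)$ for Steiner leasing [27], and Bienkowski, Kraska and Schmidt [8] gave a deterministic algorithm for a single source. The unconditional lower bound $\Omega(\lg K+\lg|V|)$ combines [27] with the bound of Imase and Waxman [24].

Offline, rent-or-buy has a constant-factor approximation [18]. So does Steiner leasing with one lease type, which reduces to Steiner forest. For LeRoB, [15] gives an $O(\lg n)$-approximation for $n$ requests, improving on Anthony and Gupta [3]. Buy-at-bulk has logarithmic approximations [6, 20], and Andrews [2] proved $\Omega(\lg^{1/4-\epsilon}n)$ hardness for its uniform version. Hershkowitz *et al.* [22] proved hardness for undirected length-constrained Steiner forest when paths may be stretched by a factor below 3. Our lower bound has to withstand a nearly logarithmic stretch.

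*Our Contribution.* On a single resource, capacities cost only a constant factor.

**Theorem 4.** *2DPP has a polynomial-time randomized $O(\lg\kappa)$-competitive algorithm, where $\kappa\le K$ is the number of distinct permit lengths.*

This answers Open Question 7 of [15] for all price lists, and it is optimal by [27].

**Theorem 5.** *LeRoB and LeBaBND have polynomial-time randomized $O(\lg K\lg|V|)$-competitive algorithms.*

Our main result is that Theorem 5 is optimal among efficient algorithms, up to a factor $\lg\lg|V|$. The *randomized ETH* states that 3SAT on $\nu$ variables has no bounded-error algorithm running in time $2^{o(\nu)}$.

**Theorem 6.** *There is a constant $\eta>0$ with the following property. Let $K=K(|V|)\le|V|^{\eta/\lg\lg|V|}$ be computable in polynomial time. Under the randomized ETH, no polynomial-time randomized online algorithm for LeRoB with $K$ types has ratio*
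$$\eta\cdot\lg(2K)\cdot\frac{\lg|V|}{\lg\lg|V|}$$
*for all large $|V|$. If $K\le\lg|V|/\lg\lg|V|$, it suffices to assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(n^{O(\lg\lg n)})$. Under this assumption, the bound for $K=1$ also holds for offline algorithms.*

Since LeRoB is a case of LeBaBND, the bound extends to the latter. The case $K=1$ confirms that time and capacity interact in networks: each alone admits a constant-factor approximation, while together they are nearly logarithmically hard.

Several ingredients come from earlier work.

- The passage from capacities to heights is in the spirit of Chakrabarty, Grant and Könemann [10].
- Our rounding adapts quasi-uniform sampling [11, 29]. Bhore, Gupta and Kumar [7] made that method online with a $\lg\lg$ loss, which we avoid in our setting. Adamaszek *et al.* [1] solve a related online rounding problem for caching.
- Combining Label Cover with the absence of short cycles follows Andrews [2], and reading Label Cover modulo 2 follows Arora *et al.* [4].
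- Our graph is modelled on right-angled buildings [14], whose vocabulary we borrow. Related random models appear in [12].
- Computational lower bounds for online covering go back to Feige and Korman [25].

*Organization of the Paper.* Section 2 recalls the Interval Model. Sections 3, 4 and 5 prove Theorems 4, 5 and 6, respectively. Section 6 lists what remains open.

## 2. The Interval Model

In the **Interval Model** (IM), each permit length divides the longer ones, and a permit of length $\delta$ starts at a multiple of $\delta$. An $\alpha$-competitive algorithm for 2DPP under IM gives a $4\alpha$-competitive algorithm in general [15, Lemma 10]. The reduction does not increase $\kappa$. We assume IM in Sections 2 and 3.

A *window* is an interval that a permit may occupy. Each day lies in $\kappa$ nested windows. For a window $v$ of length $\delta$ and a real $x\ge0$, let
$$g_v(x):=\min\{\gamma_k(1+x/\phi_k):\delta_k=\delta\}.$$
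This function is increasing, and $g_v(\lambda x)\le\lambda g_v(x)$ for $\lambda\ge1$.

**Fact 7.** *Capacity $x$ in window $v$ can be bought for at most $g_v(x)$. Any non-empty multiset of permits for $v$ with total capacity $x$ costs at least $g_v(x)/2$.*

*Proof.* For the first claim, buy $\lceil x/\phi_k\rceil$ permits of the minimizing type. For the second, let $k$ minimize $\gamma_k/\phi_k$ within the multiset. The cost is at least $\gamma_k$ and at least $x\gamma_k/\phi_k$. □

## 3. The 2D Parking Permit Problem

We first pass to a fractional covering problem in which one purchase suffices for a day. Then we round it online with constant loss.

### 3.1. A Fractional Solution

A **block** is a pair $b=(v,i)$, where $v$ is a window and $i$ is an integer with $2^i\ge g_v(0)$. Its *price* is $c_b:=2^i$, and its *height* is the largest $x$ with $g_v(x)\le2^i$.

For a day $t$ with $r_t>0$, take from each window containing $t$ the cheapest block of height at least $r_t$. Let $B_t$ be the set of these $\kappa$ blocks. A *fractional cover* is a non-negative weighting of the blocks that gives weight at least 1 to each $B_t$.

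**Lemma 8.** *There is a fractional cover of cost at most $32\cdot\mathrm{opt}$.*

*Proof.* Let $s_v$ be the capacity that an optimum solution buys for window $v$. Let $S_v$ be the sum of $s_{v'}$ over all windows $v'\supseteq v$. If $s_v>0$, give weight $2s_v/S_v$ to every block of $v$ with price below $2g_v(2S_v)$. These prices add up to at most $4g_v(2S_v)\le 8(S_v/s_v)g_v(s_v)$. So window $v$ costs at most $16g_v(s_v)$, and Fact 7 gives the cost bound.

Fix a day $t$, and let $S\ge r_t$ be the optimum's capacity on that day. The windows $v\ni t$ with $S_v<S/2$ are the longest ones, so their capacities add up to less than $S/2$. The other windows containing $t$ therefore have total capacity at least $S/2$. Each of them satisfies $r_t\le2S_v$, so its block in $B_t$ has weight at least $2s_v/S$. Hence $B_t$ has weight at least 1. □

We maintain a fractional cover $x$, initially zero, by the standard multiplicative rule [9]. On day $t$, let $c$ be the least price in $B_t$. While $\sum_{b\in B_t}x_b<1$, increase each $x_b$ with $b\in B_t$ by $(x_b+1/\kappa)c/c_b$. Each day takes $O(\lg\kappa)$ iterations.

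**Lemma 9.** *The final cost of $x$ is at most $64\lg(4\kappa)\cdot\mathrm{opt}$.*

*Proof.* An iteration costs at most $2c$. It multiplies $x_b+1/\kappa$ by $1+c/c_b\ge2^{c/c_b}$, and this quantity never exceeds 4. So the values of $c$ in the iterations involving $b$ add up to at most $c_b\lg(4\kappa)$. Sum these inequalities with the weights of Lemma 8. □

### 3.2. Online Rounding

Let $J\ge1$ be the least integer with $N:=8^J\ge\kappa$. We create **tokens** so that block $b$ always has $\lfloor2Nx_b\rfloor$ of them. A token has the price and height of its block. It is *alive* from its creation to the end of its window. To *buy* a token is to buy capacity equal to its height for that window. No token is bought twice, and all ties are broken by order of creation.

On a day with $r_t>0$, at least $2N-\kappa\ge N$ living tokens have height at least $r_t$. The token sequence is deterministic, and its total price $\Gamma$ is at most $2N\cdot\mathrm{cost}(x)$.

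**Lemma 10.** *Let $S$ be a set of tokens and let $m\ge1$. Let $\mathcal W$ be the family of distinct $m$-sets that, on some day, consist of the $m$ tallest living tokens of $S$. Then*
$$\sum_{W\in\mathcal W}\min_{\omega\in W}\mathrm{price}(\omega)\le2\cdot\mathrm{price}(S).$$

*Proof.* Let $S^\theta$ be the set of tokens of $S$ with price at least $\theta$. If $W\in\mathcal W$ lies in $S^\theta$, then on some day it consists of the $m$ tallest living tokens of $S^\theta$. The set of living tokens of $S^\theta$ starts empty and changes at most $2|S^\theta|$ times. So there are at most $2|S^\theta|$ such sets $W$. Integrate over $\theta>0$. □

Let $S_J$ be the set of all tokens. For $j=J-1,\dots,1$, put each token of $S_{j+1}$ in $S_j$ independently with probability $1/8$. These choices are made when the token is created. Let $m_j:=8^j-4^j$. Level $j$ is *safe* on day $t$ if $S_j$ has at least $m_j$ living tokens of height at least $r_t$. Level $J$ is safe whenever $r_t>0$.

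**Algorithm Alg2D:** on each day $t$ with $r_t>0$,

Step 1. Update $x$ and create the new tokens.

Step 2. If level 1 is safe, buy the tallest living token of $S_1$.

Step 3. Otherwise, choose an unsafe level $j$ such that $j+1$ is safe. Buy the cheapest among the $m_{j+1}$ tallest living tokens of $S_{j+1}$.

*Proof of Theorem 4.* The token chosen on day $t$ has height at least $r_t$, so the solution is feasible. Step 2 costs at most $\mathrm{price}(S_1)$ in total, whose expectation is $8\Gamma/N$.

For Step 3, fix $j$ and condition on $S_{j+1}$. This fixes the family $\mathcal W$ of Lemma 10 for $S=S_{j+1}$ and $m=m_{j+1}$. A set $W\in\mathcal W$ causes a purchase only if $|W\cap S_j|<m_j$, and it causes at most one. The variable $|W\cap S_j|$ is binomial with mean $8^j-4^j/2$. By the Chernoff bound, it falls below $m_j$ with probability at most
$$\exp\left(-\frac{(4^j/2)^2}{2\cdot8^j}\right)=e^{-2^j/8}.$$
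The expected price of $S_{j+1}$ is $8^{j+1}\Gamma/N$. By Lemma 10, the expected total cost is at most
$$\Big(8+\sum_{j\ge1}2\cdot8^{j+1}e^{-2^j/8}\Big)\frac{\Gamma}{N}=O(\mathrm{cost}(x)).$$
Lemma 9 completes the proof. □

## 4. Consequences for Network Leasing Problems

*Proof of Theorem 5.* We argue as in [6, 15, 27]. In polynomial time we can sample a tree on $V$ whose distances dominate $d$ and exceed it by a factor $O(\lg|V|)$ in expectation [16, 21]. We route every pair on its tree path. For each tree edge, we apply Theorem 4 to its sequence of daily loads, and lease on the corresponding edge of the metric. For LeRoB, unlimited capacity can be replaced by $|V|^2$.

Copy each lease of an optimum solution onto the tree path between its endpoints. The copies carry the loads of all tree edges, and their expected cost is $O(\lg|V|)\cdot\mathrm{opt}$. Theorem 4 loses a further factor $O(\lg K)$. □

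## 5. The Leasing Rent-or-Buy Problem

### 5.1. Offline Leasing Rent-or-Buy

Given sets of pairs $D_1,\dots,D_h$, a **plan** is a vector $y$ of integer edge capacities in which each $D_t$, taken alone, can be routed. Its *length* is $\sum_ed_ey_e$.

**Theorem 11.** *Let $\varphi$ be a 3CNF formula with a sufficiently large number $\nu$ of variables, and let $h:=\lceil\lg\nu\rceil$. In randomized time $h^{O(h)}$ we can build a metric with $h^{\Theta(h)}$ points, an integer $Q$, and sets $D_1,\dots,D_h$ with at most $Q$ pairs in total. With probability at least $0.9$, the following holds.*

*(i) If $\varphi$ is satisfiable, some plan has length $O(Q/h)$.*

*(ii) Otherwise, every plan has length at least $Q/8$.*

Each pair will have several *routes* of constant length, one per label, and routes with consistent labels will share edges. The difficulty is that a path may leave these routes. We show that, for most pairs, every short path is a sum of few routes modulo 2. In the unsatisfiable case many of these sums are linearly independent, so they need many edges.

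We start from the following consequence of the PCP theorem and parallel repetition [5, 17, 28].

**Theorem 12 (Label Cover).** *For each integer $m\ge1$, in time $\nu^{O(m)}$ one can turn $\varphi$ into a simple biregular bipartite graph $(U,W,\mathcal C)$ with degrees $3^m$ and $5^m$. Variables in $U$ have $7^m$ labels, and variables in $W$ have $2^m$. Each constraint $C=(u,w)\in\mathcal C$ has a surjection $\pi_C$ from the labels of $u$ to those of $w$, and is satisfied if $\pi_C$ maps the label of $u$ to that of $w$. If $\varphi$ is satisfiable, some labeling satisfies all constraints. Otherwise, every labeling satisfies at most a $2^{-\Omega(m)}$ fraction of them.*

Choose $m=O(\lg h)$ so that this fraction is at most $h^{-60}$. The instance then has size $h^{O(h)}$, and its degrees and alphabets have size $h^{O(1)}$. Let $\mathcal C(z)$ be the set of constraints containing variable $z$. Put $R:=h^2$. Let $p$ be a prime in $[h^{c_1h},2h^{c_1h}]$, for a large constant $c_1$.

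*Letters.* For each variable $z$ and each label $\alpha$ of $z$, create a **chain** of 38 *main letters*. Its first and last letters are *plain*, and the other 36 are *mixing*. Add two plain main letters $\sigma$ and $\tau$. For $C=(u,w)$ and a label $\alpha$ of $u$, the **word** of $(C,\alpha)$ is
$$\sigma,\quad\text{chain }(u,\alpha),\quad\text{chain }(w,\pi_C(\alpha)),\quad\tau.$$
For each two main letters that are consecutive in some word, create one new letter, called a *spacer*. Insert it between them in all such words. A spacer is *adjacent* to these two letters, and there are no other adjacencies.

A letter is *available* at $C$ if it occurs in a word of $C$. Since the maps $\pi_C$ are onto, a mixing letter of $z$ and its two spacers are available exactly at $\mathcal C(z)$.

*Directions.* Identify $\mathbb F_p^3$ with the polynomials $x_0+x_1X+x_2X^2$. Give the main letters distinct values $\xi_a\in\{1,\dots,(p-1)/2\}$. Give each an *axis* $i(a)\in\{0,1,2\}$, so that every chain has 12 mixing letters on each axis.

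Each letter receives a vector $\mathbf v$ and a linear functional $\ell$. For a main letter $a$, let
$$\mathbf v_a:=X^{i(a)},\qquad\ell_a(x):=x(\xi_a).$$
For a spacer $b$ between $a$ and $a'$, choose $j\notin\{i(a),i(a')\}$ and let
$$\mathbf v_b:=(X-\xi_a)(X-\xi_{a'}),\qquad\ell_b(x):=x_j.$$
All three coefficients of $\mathbf v_b$ are non-zero. The next fact is immediate.

**Fact 13.** *If $a$ and $b$ are adjacent, then $\ell_a(\mathbf v_b)=\ell_b(\mathbf v_a)=0$. If $a$ is main and $b$ is not adjacent to it, or if both are spacers, then $\ell_a(\mathbf v_b)\ne0$. In particular, $\ell_a(\mathbf v_a)\neq 0$ for every letter $a$.*

*Chambers and panels.* A **chamber** is a pair $c=(C,x)\in\mathcal C\times\mathbb F_p^3$. Let $Q:=|\mathcal C|p^3$ be the number of chambers. If $a$ is available at $C$, the *$a$-key* of $c$ is $(C,\ell_a(x))$ when $a$ is mixing, and $\ell_a(x)$ otherwise. Let $n_a\ge p$ be the number of $a$-keys. Independently for each letter, choose a uniformly random function $H_a$ from its keys to a set of size $\lceil n_a/R\rceil$.

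Chambers $(C,x)$ and $(C',x')$ are *$a$-aligned* if the following hold: $a$ is available at both, $x'-x$ is a multiple of $\mathbf v_a$, and $C=C'$ unless $a$ is mixing. Each alignment class contains exactly one chamber for each $a$-key. An **$a$-panel** is a maximal set of $a$-aligned chambers whose keys have the same image under $H_a$.

Let $a$ and $b$ be adjacent. By Fact 13, a move inside an $a$-panel preserves the $b$-key, and vice versa. Such a move also preserves the availability of the other letter. So the two moves can be performed in either order with the same result. Their composition is therefore an equivalence relation on the chambers where both letters are available. We call its classes **$ab$-residues**.

*The graph.* The vertices of $G$ are the panels and the residues, each tagged with its letters. Each $a$-panel is joined to every $ab$-residue that contains it. Thus $G$ has $h^{\Theta(h)}$ vertices. The metric is $d:=\min\{\mathrm{dist}_G,h+1\}$.

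Let $G_c$ be the subgraph formed by the panels and residues that contain chamber $c=(C,x)$. Let $s_c$ and $t_c$ be its $\sigma$-panel and its $\tau$-panel. The word of $(C,\alpha)$ traces an $(s_c,t_c)$-path in $G_c$, which we call the **route** $(c,\alpha)$. Routes have constant length, and $G_c$ is the union of the routes of $c$. Deleting $s_c$ from $G_c$ leaves a tree.

Finally, each chamber $c$ picks a uniformly random day $t\in[h]$, and we put $(s_c,t_c)$ in $D_t$.

We need two properties of the functions $H_a$. The first is the distance bound for random low-density codes [19], applied along three axes. Let $\epsilon:=R^{-9}$.

**Lemma 14.** *With probability $1-o(1)$, the following holds for every chain, where $z$ is its variable. Let $S\subseteq\mathcal C(z)\times\mathbb F_p^3$ be non-empty, and suppose that every panel of every mixing letter of the chain contains an even number of chambers of $S$. Then $|S|\ge\epsilon|\mathcal C(z)|p^3$.*

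*Proof.* A *slab* is a set $\mathcal C(z)\times\Lambda$, where $\Lambda$ is a line parallel to an axis. It has $n:=|\mathcal C(z)|p$ chambers, and it is an alignment class for 12 mixing letters of the chain.

Fix $s$ chambers of a slab, where $2\le s\le n/R^3$, and reveal their images under one $H_a$ in order. If none of them is alone in its panel, at least $s/2$ of them collide with an earlier one. This has probability at most $2^s(sR/n)^{s/2}$. So, for large $R$, the probability that this happens for all 12 letters and some $s$-set is at most
$$\left(\frac{en}{s}\right)^s\left(\frac{4sR}{n}\right)^{6s}\le\left(\frac sn\right)^{5s/2}\le\left(\frac2n\right)^5.$$
Summing over $s$, over the $3p^2$ slabs and over the at most $p$ chains gives $O(1/p)$. A single chamber cannot satisfy the parity condition. We may therefore assume that $S$ has at least $n/R^3$ chambers in each slab that it meets.

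Let $A$ be the projection of $S$ on $\mathbb F_p^3$. Every axis-parallel line that meets $A$ contains at least $p/R^3$ of its points. Using axis 0 and then axis 1, we find $p^2/R^6$ points of $A$ with distinct pairs $(x_0,x_1)$. The slabs of axis 2 through these points are disjoint, and each has at least $n/R^3$ chambers of $S$. □

A **gallery** is a sequence $c_0,a_1,c_1,\dots,a_n,c_n$ in which $c_{i-1}$ and $c_i$ share an $a_i$-panel. It is *closed at $c$* if $c_0=c_n=c$. Step $i$ is *trivial* if $c_{i-1}=c_i$. A gallery is *reduced* if it has no trivial step and, between any two steps with the same letter $a$, there is a step whose letter is not adjacent to $a$. A chamber is **good** if no reduced gallery of length between 1 and $2h$ is closed at it.

**Lemma 15.** *With probability at least $0.99$, at least $7Q/8$ chambers are good.*

*Proof.* Fix $c$ and $n\le2h$. A *candidate* is defined like a reduced gallery of length $n$ closed at $c$, except that consecutive chambers need only be aligned. Candidates do not depend on the functions $H_a$. Write $r_k\mathbf v_{a_k}$ for the displacement at step $k$.

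Form a digraph with one arc per step $k$, from the $a_k$-key of $c_{k-1}$ to that of $c_k$. Keys of different letters are different nodes, and there are no loops. The *shape* of a candidate consists of its letters, its constraints, and the pattern of equalities among the $2n$ arc ends. There are $h^{O(h)}$ shapes.

Fix a shape and a spanning forest $\Phi$ of its digraph, ignoring directions. Step $k$ changes $\ell_{a_k}$ by $\ell_{a_k}(\mathbf v_{a_k})r_k$. Hence $r_k$ is the signed sum of the $r_j$ along the forest path between the ends of arc $k$. So the values $(r_j)_{j\in\Phi}$ determine the candidate. Each candidate is a gallery with probability at most $(R/p)^{|\Phi|}$.

We now show that these values satisfy a non-trivial linear equation. For an interval $I$ of steps and a letter $a$ of the candidate, call $(I,a)$ *admissible* if:

1. $\sum_{k\in I}\ell_a(\mathbf v_{a_k})r_k=0$;
2. $\ell_a(\mathbf v_{a_k})\ne0$ for some $k\in I$;
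3. $a$ is main, or all letters in $I$ are spacers.

The candidate is closed, so the full interval is admissible for one of its letters; take a main letter if there is one. Let $(I,a)$ be admissible with $I$ as short as possible. By Fact 13 we can choose a letter $b$ in $I$ with $\ell_a(\mathbf v_b)\neq0$, such that $b$ is main if $I$ contains a main letter.

Suppose that the $b$-arcs of $I$ have equal in-degree and out-degree at every node. Then the head of the first one is the tail of a later one. Let $I'$ be the interval strictly between these two steps. The pair $(I',b)$ satisfies condition 1 because the $b$-key is the same at both ends of $I'$. It satisfies condition 3 by the choice of $b$. It satisfies condition 2 by reducedness and Fact 13. This contradicts the choice of $I$.

So the $b$-arcs of $I$ are unbalanced at some node. When we reroute them along $\Phi$, some $b$-arc $j\in\Phi$ receives a non-zero net flow, of absolute value at most $n<p$. Thus condition 1, written in the forest variables, has a non-zero coefficient at $r_j$.

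The shape and $(I,a)$ determine this equation, and there are at most $n^3$ choices of $(I,a)$. So the shape has at most $n^3p^{|\Phi|-1}$ candidates, and the expected number of galleries among them is at most $n^3R^n/p$. Hence $c$ fails to be good with probability at most $h^{O(h)}/p$, which is at most $1/800$ for large $c_1$. Markov's inequality concludes the proof. □

From now on we treat sets of edges as vectors over $\mathbb F_2$.

**Lemma 16.** *Let $c$ be good, and let $P$ be an $(s_c,t_c)$-path in $G$ with at most $h$ edges. Then $P$ is the sum of a set of $O(h^2)$ routes. This set has an odd number of routes of $c$, and an even number of routes of each other chamber.*

*Proof.* A *small cycle* is the edge vector of a closed walk of length $O(1)$ inside one graph $G_{c'}$. It is the sum of an even number, $O(1)$, of routes of $c'$. To see this, add to it the route through each of its edges at $s_{c'}$. The result has even degrees and lies in a tree, so it is empty.

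For vertices $q,q'$ of $G_{c'}$, fix a shortest path $\langle q,q'\rangle_{c'}$ between them in $G_{c'}$. It has length $O(1)$. Given a gallery closed at $c$, let $q_i$ be the panel of step $i$, and let $q_0:=s_c$ and $q_{n+1}:=t_c$. The *value* of the gallery is
$$\sum_{i=0}^n\langle q_i,q_{i+1}\rangle_{c_i}.$$

Suppose that steps $i$ and $i+1$ have adjacent letters, so that they stay in one residue $\rho$. Up to three small cycles,
$$\sum_{k=i-1}^{i+1}\langle q_k,q_{k+1}\rangle_{c_k}=\langle q_{i-1},\rho\rangle_{c_{i-1}}+\langle\rho,q_{i+2}\rangle_{c_{i+1}}.\tag{1}$$
Indeed, divert each of the three paths through $\rho$. The edges $q_i\rho$ and $q_{i+1}\rho$ then appear twice and cancel.

Consider three operations on galleries:

- swapping two consecutive steps with adjacent letters;
- merging two consecutive steps with the same letter;
- deleting a trivial step.

By (1), a swap changes the value by at most six small cycles. A merge does not change it, and a deletion changes it by one small cycle.

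A gallery of length at most $2h$ that is not reduced can be shortened by $O(h)$ operations. Since $c$ is good, $O(h^2)$ operations turn any such gallery closed at $c$ into the empty one. The value of the empty gallery is a route of $c$.

It remains to find a gallery whose value is close to $P$. Write $P=o_0\rho_1o_1\cdots\rho_ko_k$, where panels $o_i$ alternate with residues $\rho_i$. Pick a chamber $e_i\in o_i$ for each $i$, with $e_0=e_k=c$. Go from $e_{i-1}$ to $e_i$ by two steps inside $\rho_i$, one for each of its letters, possibly trivial. If $i<k$, follow them by a trivial step in $o_i$. This gallery has length at most $3k\le2h$. By (1), its value is $P$ up to $O(h)$ small cycles. □

*Proof of Theorem 11.* (i) Take a labeling that satisfies all constraints. Send each chamber with constraint $(u,w)$ along the route given by the label of $u$.

A non-mixing letter has $p^2\lceil p/R\rceil\le2p^3/R$ panels at each constraint where it is used. All constraints in $\mathcal C(z)$ use the same chain of $z$, and each of its mixing letters has at most $2|\mathcal C(z)|p^3/R$ panels. The chosen routes use at most two edges at each panel. So they use $O(Q/R)$ edges in total.

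Suppose that $m_e$ chosen routes use edge $e$, and that $Z_t$ of them belong to day $t$. Then $\mathbb E[\exp(Z_t)]\le\exp(2m_e/h)$, so Jensen's inequality gives $\mathbb E[\max_tZ_t]\le\ln h+2m_e/h$. Give $e$ capacity $\max_tZ_t$. Since $\sum_em_e=O(Q)$, this plan has expected length $O(Q\ln h/R+Q/h)=O(Q/h)$. Markov's inequality gives (i).

(ii) Assume the conclusions of Lemmas 14 and 15, and suppose that a plan has length $Y<Q/8$. Replace each metric edge of length at most $h$ that it uses by a fixed shortest path of $G$. Let $F$ be the union of these paths, so $|F|\le Y$.

Two chambers with the same pair form a closed reduced gallery of length 2, so good chambers have distinct pairs. The paths of one day have total length at most $Y$. Hence, over all $h$ days, at most $Y$ paths are longer than $h$. So there is a set $A$ of at least $3Q/4$ good chambers $c$, each with an $(s_c,t_c)$-path $P_c\subseteq F$ of at most $h$ edges.

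Let $\Pi_c$ be the set of routes given by Lemma 16, and let $\Pi^*:=\bigcup_{c\in A}\Pi_c$. For large $h$, we have $|\Pi^*|\le h^3Q$.

For $u\in U$, let $L(u)$ be the set of labels $\alpha$ such that at least $\epsilon|\mathcal C(u)|p^3$ routes of $\Pi^*$ pass through chain $(u,\alpha)$. The average size of $L(u)$ is at most $h^3/\epsilon$. Call $w\in W$ *covered* if it has a label $\beta$ with $\beta\in\pi_C(L(u))$ for at least an $\epsilon$ fraction of the constraints $C=(u,w)$ in $\mathcal C(w)$.

We claim that fewer than half of the variables in $W$ are covered. Otherwise, give each covered $w$ such a label $\beta$, and give each $u$ a random label from $L(u)$ if there is one. At least an $\epsilon/2$ fraction of all constraints have a satisfying label in $L(u)$. At most an $\epsilon/4$ fraction have $|L(u)|>4h^3/\epsilon^2$. So the expected satisfied fraction is at least $\epsilon^3/(16h^3)=h^{-57}/16$. This exceeds $h^{-60}$, a contradiction.

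Let $A'$ consist of the chambers of $A$ whose variable in $W$ is not covered. Then $|A'|\ge Q/4>|F|$. So the vectors $P_c$ with $c\in A'$ are linearly dependent: $\sum_{c\in A''}P_c=0$ for some non-empty $A''\subseteq A'$. Let $\Pi\subseteq\Pi^*$ be the symmetric difference of the sets $\Pi_c$ with $c\in A''$. The routes of $\Pi$ add up to zero, and each chamber of $A''$ has an odd number of routes in $\Pi$.

For a chain $(z,\alpha)$, let $S_{z,\alpha}$ be the set of chambers with an odd number of routes of $\Pi$ through that chain. Consider a panel of one of its mixing letters, and an edge at that panel. The routes using this edge are exactly the routes through the chain whose chambers lie in the panel. So $S_{z,\alpha}$ satisfies the parity condition of Lemma 14.

In particular, if $\Pi$ has a route through a chain $(u,\alpha)$ with $u\in U$, then $S_{u,\alpha}$ is non-empty, because each chamber has at most one route through that chain. Lemma 14 then gives $\alpha\in L(u)$.

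Now take a chamber of $A''$, and let $w$ be its variable in $W$. This chamber lies in some $S_{w,\beta}$. By Lemma 14, $S_{w,\beta}$ involves at least an $\epsilon$ fraction of $\mathcal C(w)$. Each constraint $C=(u,w)$ involved has a route in $\Pi$ whose label $\alpha$ satisfies $\pi_C(\alpha)=\beta$, and we saw that $\alpha\in L(u)$. So $w$ is covered, a contradiction. □

### 5.2. Online Leasing Rent-or-Buy

We replay the instance of Theorem 11 according to Meyerson's hard distribution for PP [27]. We include its analysis, because we need it for leases bought edge by edge.

A *week* has $h$ days. Type $k\in[K]$ lasts $K^{k-1}$ weeks and has price $\gamma_k:=2^{k-1}$. We set $M:=Q$. A group lease can be replaced by $Q$ single leases at the same cost, so we consider only single leases.

The horizon is one *period* of level $K$. A period of level $k\ge2$ consists of $K$ periods of level $k-1$, and a period of level 1 is a week. The top period is *active*. In each active period of level at least 2, the first $T$ subperiods are active. Here $T$ is drawn independently with $\Pr[T\ge i]=2^{1-i}$ for $i\in[K]$.

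In an active week we request $D_1,\dots,D_h$, and in other weeks we request nothing. Since $\mathbb E[T]=2-2^{1-K}$, an active period of level $k$ contains at most $\gamma_k$ active weeks in expectation. The expected total number of active weeks is at least $\gamma_K/2$.

**Lemma 17.** *The active weeks can be covered offline by periods, paying $\gamma_k$ for each period of level $k$, at expected cost at most $16\gamma_K/\lg(2K)$.*

*Proof.* Let $Z_k$ be the optimum cost for an active period of level $k$, divided by $\gamma_k$. Let $\mu_k:=\mathbb E[Z_k]\le1$. We may assume that $K\ge3$.

The variable $Z_k$ is the minimum of 1 and half the sum of $T$ independent copies of $Z_{k-1}$. So $\mu_k\le\mu_{k-1}$. Let $i:=\lceil(\lg K)/2\rceil$. Accounting for the truncation on the event $T\ge i$, we obtain
$$\mu_k\le\mu_{k-1}-2^{1-i}\left(i\mu_{k-1}/2-1\right).$$
If $\mu_K\ge4/i$, each of the $K-1$ levels lowers $\mu_k$ by at least $2^{1-i}\ge K^{-1/2}$. This is impossible, so $\mu_K<8/\lg K$. □

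Fix an online algorithm. For an active week $j$, consider the leases that are bought by the end of that week and are valid on one of its days. Let $Y_j$ be their total length. These leases form a plan of length $Y_j$.

**Lemma 18.** *We have $\mathbb E\big[\sum_{j\text{ active}}Y_j\big]\le2\,\mathbb E[\mathrm{cost}]$.*

*Proof.* Consider a lease of type $k$ and the first active week $j$ in which it is counted. Condition on the algorithm's random bits and on the input up to the end of week $j$. From then on, the lease can be counted only in the current period of level $k$ and in the next one.

For each $i<k$, the current period of level $i+1$ has at most one further active subperiod in expectation. So the current period of level $k$ has at most $1+\sum_{i<k}\gamma_i=\gamma_k$ active weeks from $j$ on, in expectation. The next period contributes at most $\gamma_k$. Thus a lease on edge $e$ contributes at most $2\gamma_kd_e$ in expectation, which is twice its cost. □

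*Proof of Theorem 6.* Suppose that an algorithm as in the statement exists. Given $\varphi$, build the instance of Theorem 11. Note that $\lg|V|/\lg\lg|V|=\Theta(h)$. Run the algorithm on $20K^K$ independent inputs from the distribution above. Accept if some active week has $Y_j<Q/8$.

With probability at least $0.9$, the conclusion of Theorem 11 holds, and we assume that it does. If $\varphi$ is unsatisfiable, we never accept.

If $\varphi$ is satisfiable, we can lease a plan of length $O(Q/h)$ on each period of the cover in Lemma 17. Hence
$$\mathbb E[\mathrm{opt}]=O\left(\frac{Q\gamma_K}{h\lg(2K)}\right).$$
For small enough $\eta$, competitiveness and Lemma 18 give $\mathbb E[\sum_jY_j]\le Q\gamma_K/32$. So the expected number of active weeks with $Y_j\ge Q/8$ is at most $\gamma_K/4$. The expected number with $Y_j<Q/8$ is then at least $\gamma_K/4\ge1/4$. There are at most $K^K$ weeks, so each run finds such a week with probability at least $K^{-K}/4$. We therefore accept with probability at least $0.99$.

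This decides 3SAT with bounded error in time $K^{O(K)}\cdot\nu^{O(\lg\lg\nu)}$. For small $\eta$, the assumption on $K$ gives $K\le\sqrt\nu$, so the time is $2^{o(\nu)}$. If $K\le\lg|V|/\lg\lg|V|$, then $K^K\le|V|$, and the time is $\nu^{O(\lg\lg\nu)}$.

For $K=1$ the input is a single week. Every solution gives a plan whose length is at most its cost, and every plan gives a solution whose cost is its length. So Theorem 11 applies directly to offline algorithms. □

## 6. Discussion

The question of [15] has different answers in the two settings. On one resource, capacities do not change the order of the randomized ratio. In a network, under the stated complexity assumptions, they create a nearly logarithmic hardness, and efficient online algorithms pay it on top of the parking permit ratio.

*Summary of Results.*

| problem | previous ratio [15] | new ratio (randomized) | lower bound |
|---|---|---|---|
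| 2DPP | $O(K)$ | $O(\lg K)$ | $\Omega(\lg K)$ [27] |
| LeRoB, LeBaBND | $O(K\lg\lvert V\rvert)$ | $O(\lg K\lg\lvert V\rvert)$ | $\Omega(\lg K\lg\lvert V\rvert/\lg\lg\lvert V\rvert)$ |

Table 1: Online results. The last lower bound is for polynomial-time algorithms, under the assumptions and in the range of $K$ given in Theorem 6.

*Summary of Open Questions.*

1. A factor $\lg\lg|V|$ separates Theorems 5 and 6. We do not know which bound is tight.
2. Theorem 6 is conditional, and its horizon is exponential in $K$, as in the lower bound for PP. Can an algorithm with unbounded running time achieve ratio $O(\lg K+\lg|V|)$?
3. Our hard instances have many sources and many pairs per day. They do not settle the single-source case, the case of one pair per day, or Steiner forest leasing.

## References

[1] A. Adamaszek, A. Czumaj, M. Englert, H. Räcke. An $O(\log k)$-competitive algorithm for generalized caching. *SODA*, 2012.

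[2] M. Andrews. Hardness of buy-at-bulk network design. *FOCS*, 2004.

[3] B. M. Anthony, A. Gupta. Infrastructure leasing problems. *IPCO*, 2007.

[4] S. Arora, L. Babai, J. Stern, Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *JCSS* 54, 1997.

[5] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *JACM* 45, 1998.

[6] B. Awerbuch, Y. Azar. Buy-at-bulk network design. *FOCS*, 1997.

[7] S. Bhore, A. Gupta, A. Kumar. Improved online hitting set algorithms for structured and geometric set systems. arXiv:2603.14293, 2026.

[8] M. Bienkowski, A. Kraska, P. Schmidt. A deterministic algorithm for online Steiner tree leasing. *WADS*, 2017.

[9] N. Buchbinder, J. Naor. Online primal-dual algorithms for covering and packing. *Math. Oper. Res.* 34, 2009.

[10] D. Chakrabarty, E. Grant, J. Könemann. On column-restricted and priority covering integer programs. *IPCO*, 2010.

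[11] T. M. Chan, E. Grant, J. Könemann, M. Sharpe. Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. *SODA*, 2012.

[12] I. Charlesworth, R. de Santiago, B. Hayes, D. Jekel, S. Kunnawalkam Elayavalli, B. Nelson. Random permutation matrix models for graph products. Preprint, 2024.

[13] C. Coester, A. Turoczy. Primal-dual online algorithms for the parking permit problem. arXiv:2607.08262, 2026.

[14] M. W. Davis. *The Geometry and Topology of Coxeter Groups*. Princeton University Press, 2008.

[15] M. S. de Lima, M. C. San Felice, O. Lee. Group parking permit problems. *Discrete Applied Mathematics*, DOI 10.1016/j.dam.2019.05.013.

[16] J. Fakcharoenphol, S. Rao, K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *JCSS* 69, 2004.

[17] U. Feige. A threshold of $\ln n$ for approximating set cover. *JACM* 45, 1998.

[18] L. Fleischer, J. Könemann, S. Leonardi, G. Schäfer. Strict cost sharing schemes for Steiner forest. *SIAM J. Comput.* 39, 2010.

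[19] R. G. Gallager. Low-density parity-check codes. *IRE Trans. Inform. Theory* 8, 1962.

[20] I. Gholami, M. Hajiaghayi. Nonuniform buy-at-bulk network design: tight approximation and LP integrality gap. arXiv:2611.06894, 2026.

[21] A. Gupta. Steiner points in tree metrics don't (really) help. *SODA*, 2001.

[22] D. E. Hershkowitz, R. Z. Huang, R. Jain, M. Korimilli. A little length slack goes a long way in planar length-constrained network design. arXiv:2611.17201, 2026.

[23] X. Hu, A. Ludwig, A. Richa, S. Schmid. Competitive strategies for online cloud resource allocation with discounts: the 2-dimensional parking permit problem. *ICDCS*, 2015.

[24] M. Imase, B. M. Waxman. Dynamic Steiner tree problem. *SIAM J. Discrete Math.* 4, 1991.

[25] S. Korman. On the use of randomization in the online set cover problem. M.Sc. thesis, Weizmann Institute of Science, 2004.

[26] C. Koufogiannakis, N. E. Young. Greedy Δ-approximation algorithm for covering with arbitrary constraints and submodular cost. *Algorithmica* 66, 2013.

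[27] A. Meyerson. The parking permit problem. *FOCS*, 2005.

[28] R. Raz. A parallel repetition theorem. *SIAM J. Comput.* 27, 1998.

[29] K. Varadarajan. Weighted geometric set cover via quasi-uniform sampling. *STOC*, 2010.
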